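\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\LSI}{\mathrm{LSI}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Wasserstein Newton's method: global convergence\\ in polylogarithmically many iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a global convergence theorem for the Wasserstein Newton's method of Wang and Li, applied to the Kullback-Leibler (KL) divergence. Their local analysis requires a bounded Wasserstein Hessian, which the KL divergence never has, and we show that the plain Newton's step is unstable arbitrarily close to a Gaussian target. One convex constraint repairs the method: the quadratic model is minimized over directions that generate optimal transport maps. Suppose that the Hessian of the target potential lies between $A$ and $\kappa A$ for some unknown positive definite matrix $A$. From every initial density with finite KL divergence, the number of iterations needed is then $\kappa^3$ times a factor which is polylogarithmic in the dimension, the condition number of $A$, the initial error and the accuracy. The proof rests on a new inequality, which says that the constrained Newton's decrement determines the KL divergence up to logarithms and powers of $\kappa$. We also give a variant with a closed-form direction and no constraint. It needs $\kappa$ iterations up to logarithms, and it covers smooth nonconvex potentials under a logarithmic Sobolev inequality.
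\end{abstract}

\section{Introduction}

Sampling from a density $\rho^*\propto e^{-f}$ on $\R^d$ can be posed as the minimization of
\[
E(\rho)=\KL(\rho\|\rho^*)=\int\rho\log\frac{\rho}{\rho^*}\,dx .
\]
Under the Wasserstein metric, the gradient flow of $E$ describes the law of the overdamped Langevin dynamics \citep{JKO}. Like gradient descent in $\R^d$, its explicit discretizations slow down in proportion to the condition number of $f$.

\citet{WL} proposed to use Newton's method instead. Their direction is the gradient of a potential $\Phi$ which minimizes the quadratic model
\begin{equation}\label{eq:J}
J_\rho(\Phi)=\int\Big(\|\nabla^2\Phi\|_F^2+\langle\nabla\Phi,\nabla^2f\,\nabla\Phi\rangle+2\langle\nabla f,\nabla\Phi\rangle-2\Delta\Phi\Big)\rho\,dx .
\end{equation}
This is an expectation under $\rho$, so it can be evaluated from particles without estimating a density. Their hybrid update adds a Langevin step to the Newton's step:
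\begin{equation}\label{eq:hybrid}
X_{k+1}=X_k+s\nabla\Phi_k(X_k)-\eta\nabla f(X_k)+\sqrt{2\eta}\,Z_k,\qquad Z_k\sim\cN(0,I).
\end{equation}

Wang and Li prove local convergence for objectives whose Wasserstein Hessian is bounded above, which is their condition (A2). The KL divergence violates this condition at every $\rho$. Indeed, for $\Phi=\omega^{-1}\cos(\omega x_1)$ one has $\int\|\nabla\Phi\|^2\rho\le1$, whereas $\int\|\nabla^2\Phi\|_F^2\rho\sim\omega^2/2$ as $\omega\to\infty$. Their theory therefore leaves open the questions which motivated the method. \emph{Does Wasserstein Newton's method converge for the KL divergence? Does it converge from an arbitrary initial density? Does it remove the polynomial dependence on the condition number, and at what price in the dimension?}

For the unmodified direction, even local stability fails. There are smooth densities arbitrarily close to $\cN(0,1)$ in KL divergence which a full Newton's step sends arbitrarily close to a point mass (Proposition \ref{prop:unstable}). We therefore minimize $J_\rho$ only over the convex set
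\[
\cC=\Big\{\Phi\in C^2(\R^d):\ \sup_x\|\nabla^2\Phi(x)\|_F<\infty,\quad \nabla^2\Phi\succeq-I\Big\}.
\]
The last condition says that $\id+\nabla\Phi$ is an optimal transport map. We call
\[
\delta(\rho)=-\inf_{\Phi\in\cC}J_\rho(\Phi)
\]
the \emph{Newton's decrement}. With this one change, we obtain the following answer.

\begin{theorem}[Global convergence of Wasserstein Newton's method]\label{thm:main}
Let $f\in C^2(\R^d)$ satisfy $A\preceq\nabla^2f\preceq\kappa A$ for some matrix $A\succ0$. Set $\alpha=\lambda_{\min}(A)$ and $\beta=\kappa\lambda_{\max}(A)$. Given $\epsilon\in(0,1]$, let
\[
N=\Big\lceil46+8\log_2\frac{d\beta}{\alpha\epsilon}\Big\rceil,\qquad
\theta=\frac1{10^4\kappa^3N^2},\qquad s=\frac1{4\kappa},\qquad \eta=\frac{\theta\epsilon}{24\beta d}.
\]
Let $\rho_k$ be the law of $X_k$ in \eqref{eq:hybrid}, where $E(\rho_0)<\infty$ and $\Phi_k$ is any element of $\cC$ with
\begin{equation}\label{eq:inexact}
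J_{\rho_k}(\Phi_k)\le-\tfrac12\delta(\rho_k)+\theta\epsilon .
\end{equation}
Then $E(\rho_k)\le\epsilon$ for all
\[
k\ \ge\ 1+\frac2\theta\log\Big(1+\frac{E(\rho_0)}{\epsilon}\Big)
=O\Big(\kappa^3\,\log^2\frac{2d\beta}{\alpha\epsilon}\,\log\Big(2+\frac{E(\rho_0)}\epsilon\Big)\Big).
\]
\end{theorem}

The method never uses $A$. The number $\kappa$ measures only how much $\nabla^2f$ varies in space, and it equals $1$ for every Gaussian target, whatever its covariance. No third derivative of $f$ is needed, and nothing is assumed about the iterates. In particular, $\rho_0$ may be rough or multimodal.

The main step is an inequality between the objective and the decrement (Theorem \ref{thm:dec}):
\begin{equation}\label{eq:decintro}
\frac{\delta(\rho)}{8\kappa}\ \le\ E(\rho)\ \le\ 544\,\kappa^2\Big\lceil\log_2\frac{6\,\FI(\rho)}{\alpha E(\rho)}\Big\rceil^2\delta(\rho).
\end{equation}
Here $\FI$ is the relative Fisher information. It enters only through a logarithm, so a very small Langevin step keeps it under control.

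Each iteration in Theorem \ref{thm:main} solves a constrained quadratic problem. We also show how to avoid the constraint when a matrix bound on $\nabla^2f$ is known. If one conditions on a noisy copy of the particle, a Newton's step over linear potentials is enough, and this step is a $d\times d$ linear system. The resulting method needs $O(\kappa\log(2\kappa d/\epsilon)\log(2+E(\rho_0)/\epsilon))$ iterations and does not require convexity of $f$ (Theorem \ref{thm:affine}). Both theorems count iterations at the level of densities, and both allow inexact directions. They do not bound the number of particles needed to compute a direction.

Several other second-order methods over measures have been studied. The Stein variational Newton's method \citep{Det} restricts the direction to a kernel space. \citet{CSM} prove local convergence in H\"older norms, on a bounded domain, for an iteration linearized at the target. \citet{LS} obtain complexity bounds for nonconvex functionals with bounded Wasserstein Hessians, which excludes the entropy. \citet{LWGA} study a different Newton scheme, for generative models, and prove KL convergence under additional conditions such as a bounded forward KL divergence. We know of no earlier global rate for the method \eqref{eq:J}--\eqref{eq:hybrid}, with or without a constraint.

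Among first-order methods, the forward Euler scheme for $E$ can fail because it loses derivatives \citep{XL}. The forward-backward scheme \citep{SKL} and the proximal sampler \citep{CCSW} have dimension-free iteration counts of order $\beta/\alpha$ at step size $1/\beta$, up to a logarithm. This becomes $\kappa$ if they are preconditioned with $A$. The former solves a proximal problem for the entropy at each step, and the latter samples from a Gaussian tilt of the target. Our assumption on $f$ is a form of the Hessian stability used by \citet{KSJ} in $\R^d$. The closest relative of \eqref{eq:decintro} is the HSI inequality of \citet{LNP}; see Remark \ref{rem:hsi}.

Section \ref{sec:review} collects known tools. Section \ref{sec:dec} establishes \eqref{eq:decintro}. The two algorithms are described in section \ref{sec:par} and analyzed in section \ref{sec:conv}. Section \ref{sec:ex} gives examples which show the limits of these results. Proofs omitted from the main text are given in full in the appendices.

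\section{Review on Newton's directions and Gaussian smoothing}\label{sec:review}

We write $\|v\|_B^2=v^TBv$ and normalize $f$ so that $\rho^*=e^{-f}$. All densities below have finite second moments. The Wasserstein-2 distance is denoted by $W_2$, and
\[
\FI(\mu\|\pi)=\int\Big\|\nabla\log\frac\mu\pi\Big\|^2\mu\,dx,\qquad \FI(\rho)=\FI(\rho\|\rho^*).
\]

\subsection{Wasserstein Newton's direction}

Let
\[
L\Phi=\Delta\Phi-\langle\nabla f,\nabla\Phi\rangle,\qquad
\Gamma_2(\Phi)=\|\nabla^2\Phi\|_F^2+\|\nabla\Phi\|_{\nabla^2f}^2 .
\]
Along the curve $r\mapsto(\id+r\nabla\Phi)_\#\rho$, the first and second derivatives of $E$ at $r=0$ are $-\int L\Phi\,\rho$ and $\int\Gamma_2(\Phi)\rho$ \citep{OV}. Hence $J_\rho(\Phi)=\int(\Gamma_2(\Phi)-2L\Phi)\rho$ is twice the second-order model of the change in $E$. The hypothesis of Theorem \ref{thm:main} is the following.

\begin{assumption}\label{as:1}
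$f\in C^2(\R^d)$, and $A\preceq\nabla^2f(x)\preceq\kappa A$ for all $x$, where $A\succ0$ and $\kappa\ge1$. We set $\alpha=\lambda_{\min}(A)$ and $\beta=\kappa\lambda_{\max}(A)$.
\end{assumption}

Under this assumption, completing the squares in \eqref{eq:J} gives
\begin{equation}\label{eq:deltabound}
0\le\delta(\rho)\le d+\int\|\nabla f\|^2_{(\nabla^2f)^{-1}}\,\rho\,dx<\infty .
\end{equation}
So a potential satisfying \eqref{eq:inexact} always exists.

\subsection{Functional inequalities}

Let $\pi=e^{-U}$ be a density, where $U\in C^2$ has bounded Hessian, and let $B\succ0$. We say that $\pi$ satisfies the logarithmic Sobolev inequality $\LSI(B)$ if
\[
2\KL(\mu\|\pi)\le\int\Big\|\nabla\log\frac\mu\pi\Big\|_{B^{-1}}^2\mu\,dx\qquad\text{for all }\mu .
\]
This holds when $\nabla^2U\succeq B$ \citep{BE}. By \citet{OV}, $\LSI(B)$ implies
\begin{equation}\label{eq:T2}
\inf_{X\sim\mu,\ X'\sim\pi}\Ex\|X-X'\|_B^2\le2\KL(\mu\|\pi).
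\end{equation}
Both statements reduce to the usual case $B=I$ by a linear change of variables.

Next let $\id+v$ be the Brenier map from $\mu$ to $\nu$. It is the gradient of a convex function, and $\int\|v\|^2\mu=W_2(\mu,\nu)^2$. If $\mu$ has finite Fisher information, then
$\int\nu\log\nu\ge\int\mu\log\mu+\int\langle\nabla\log\mu,v\rangle\mu$;
see \citet{CE} and \citet[Section 10.4]{AGS}. Adding Taylor's inequality for $U$, we obtain, when $\nabla^2U\succeq B$,
\begin{equation}\label{eq:tangent}
\KL(\nu\|\pi)\ge\KL(\mu\|\pi)+\int\Big\langle\nabla\log\frac\mu\pi,v\Big\rangle\mu\,dx+\frac12\int\|v\|_B^2\,\mu\,dx .
\end{equation}

\subsection{Gaussian smoothing}

For $\Sigma\succ0$ and $X\sim\mu$, let $Y=X+\Sigma^{1/2}\xi$, where $\xi\sim\cN(0,I)$ is independent of $X$. We write $\mu_\Sigma$ for the density of $Y$, and
\[
\mu^y(x)\propto\mu(x)\exp\big(-\tfrac12\|x-y\|_{\Sigma^{-1}}^2\big)
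\]
for the conditional density of $X$ given $Y=y$. Differentiating either factor of the convolution gives
\begin{equation}\label{eq:score}
\nabla\log\mu_\Sigma(y)=\Ex[\Sigma^{-1}(X-Y)\mid Y=y]=\Ex[\nabla\log\mu(X)\mid Y=y].
\end{equation}
The second equality holds when $\mu$ has finite Fisher information. The first shows that $\int\|\nabla\log\mu_\Sigma\|^2\mu_\Sigma\le\tr\Sigma^{-1}$.

For $U_\Sigma=-\log\pi_\Sigma$, one more differentiation gives
\[
\nabla^2U_\Sigma(y)=\Sigma^{-1}-\Sigma^{-1}\Cov_{\pi^y}(x)\Sigma^{-1}=\Ex_{\pi^y}[\nabla^2U]-\Cov_{\pi^y}(\nabla U).
\]
If $B\preceq\nabla^2U\preceq bI$, then $\Cov_{\pi^y}(x)\preceq(B+\Sigma^{-1})^{-1}$ by \citet{BL}, and therefore
\begin{equation}\label{eq:smoothhess}
(B^{-1}+\Sigma)^{-1}\preceq\nabla^2U_\Sigma\preceq bI .
\end{equation}

Suppose that $\KL(\mu\|\pi)<\infty$. The chain rule for the KL divergence reads
\begin{equation}\label{eq:chain}
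\KL(\mu\|\pi)=\KL(\mu_\Sigma\|\pi_\Sigma)+\int\KL(\mu^y\|\pi^y)\,\mu_\Sigma(y)\,dy .
\end{equation}
The relative de Bruijn identity \citep{Ver,CCSW} reads
\begin{equation}\label{eq:debruijn}
\KL(\mu\|\pi)-\KL(\mu_{tI}\|\pi_{tI})=\frac12\int_0^t\FI(\mu_{rI}\|\pi_{rI})\,dr .
\end{equation}
If $\pi$ satisfies $\LSI(aI)$, then $\pi_{rI}$ satisfies $\LSI(\frac a{1+ar}I)$ \citep{Cha}. As in \citet{CCSW}, this and \eqref{eq:debruijn} give
\begin{equation}\label{eq:contract}
\KL(\mu_{tI}\|\pi_{tI})\le\frac{\KL(\mu\|\pi)}{1+at}.
\end{equation}

\section{Newton's decrement in probability space}\label{sec:dec}

For a self-concordant function on $\R^d$, a small Newton's decrement certifies a small optimality gap \citep{NN}. This section proves a global statement of the same kind for the KL divergence.

\begin{theorem}[Decrement inequality]\label{thm:dec}
Let Assumption \ref{as:1} hold, let $\rho\ne\rho^*$ satisfy $\FI(\rho)<\infty$, and let $n$ be a positive integer with $2^n\ge6\FI(\rho)/(\alpha E(\rho))$. Then
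\[
\frac{\delta(\rho)}{8\kappa}\le E(\rho)\le544\,\kappa^2n^2\,\delta(\rho).
\]
\end{theorem}

The left inequality follows from Proposition \ref{prop:descent} below with $\eta=0$, because $E\ge0$. For the right inequality, we must exhibit a potential in $\cC$ on which $J_\rho$ is sufficiently negative. The Brenier potential from $\rho$ to $\rho^*$ has the required convexity and a good slope, but its Hessian can be very large. We use instead a Brenier map that corrects $\rho$ at one well-chosen scale, and we smooth it at a matching scale.

\subsection{Three lemmas}

For a fixed $\rho$ with $E(\rho)<\infty$, take $X\sim\rho$ and $Y=X+\Sigma^{1/2}\xi$, and define
\begin{equation}\label{eq:g}
K(\Sigma)=\KL(\rho_\Sigma\|\rho^*_\Sigma),\qquad
g_\Sigma(y)=\Ex\big[\nabla f(X)+\Sigma^{-1}(X-Y)\,\big|\,Y=y\big].
\end{equation}
By data processing, $K$ is nonincreasing in the matrix order. When $\FI(\rho)<\infty$, \eqref{eq:score} shows that $g_\Sigma(Y)$ is the conditional expectation of the Wasserstein gradient $\nabla\log(\rho/\rho^*)(X)$.

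The first lemma converts any optimal map that starts from $\rho_\Sigma$ into an admissible direction at $\rho$. No derivative of the map appears in the bound.

\begin{lemma}\label{lem:transfer}
Let Assumption \ref{as:1} hold. Let $\varphi:\R^d\to\R$ be convex, with $v=\nabla\varphi-\id\in L^2(\rho_\Sigma)$. Then for every $c\in[0,1]$,
\[
\delta(\rho)\ge-2c\int\langle g_\Sigma,v\rangle\rho_\Sigma\,dy-c^2\int\|v\|^2_{\Sigma^{-1}+\kappa A}\,\rho_\Sigma\,dy .
\]
\end{lemma}

Smoothing does not commute with the drift $\nabla f$. The second lemma bounds the resulting error by the KL divergence itself, with no factor of $d$. It does not need convexity.

\begin{lemma}\label{lem:error}
Suppose that $-B\preceq\nabla^2f\preceq B$ and $\nabla^2f+\Sigma^{-1}\succeq mB$, where $B\succ0$ and $m>0$. Then
\[
\int\Big\|g_\Sigma-\nabla\log\frac{\rho_\Sigma}{\rho^*_\Sigma}\Big\|_{B^{-1}}^2\rho_\Sigma\,dy\le\frac2m\big(E(\rho)-K(\Sigma)\big).
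\]
\end{lemma}

The third lemma says that any decrease of KL divergence obtained by smoothing both arguments can also be obtained by a short transport of the first argument alone.

\begin{lemma}\label{lem:heat}
Let $\pi=e^{-U}$ with $aI\preceq\nabla^2U\preceq bI$ and $a>0$. Let $\KL(\mu\|\pi)<\infty$ and $t>0$, and set $D=\KL(\mu\|\pi)-\KL(\mu_{tI}\|\pi_{tI})$. There is a density $\nu$ with
\[
\KL(\nu\|\pi)=\KL(\mu\|\pi)-D,\qquad W_2(\mu,\nu)^2\le\frac t2D .
\]
Moreover, $D\le\frac t2\FI(\mu\|\pi)$.
\end{lemma}

The proof uses the heat flow map of \citet{KM}, in the form considered by \citet{KP}. The last assertion also follows from the results of \citet{Wib}.

\subsection{Proof of the decrement inequality}

Write $E=E(\rho)$, which is finite by the logarithmic Sobolev inequality.

\emph{Step 1: choice of a scale.} Let $t_0=3\cdot2^{-n}/\alpha$. By Lemma \ref{lem:heat} and the condition on $n$,
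\[
E-K(t_0I)\le\tfrac12t_0\FI(\rho)\le E/4 .
\]
By \eqref{eq:contract}, $K(2^nt_0I)\le E/4$. Hence one of the $n$ numbers $t=2^jt_0$, $0\le j<n$, satisfies
\[
K(tI)-K(2tI)\ge\frac E{2n}.
\]

\emph{Step 2: choice of the smoothing.} Set
\[
M=16n\kappa^2,\qquad \Sigma=(t^{-1}I+MA)^{-1},\qquad D=K(\Sigma)-K(\Sigma+2tI).
\]
Since $\Sigma\preceq tI$ and $\Sigma+2tI\succeq2tI$, monotonicity of $K$ gives
\begin{equation}\label{eq:D}
D\ge K(tI)-K(2tI)\ge\frac E{2n}.
\end{equation}
Since $\Sigma\preceq A^{-1}$, \eqref{eq:smoothhess} gives $A/2\preceq-\nabla^2\log\rho^*_\Sigma\preceq\beta I$.

\emph{Step 3: choice of the map.} Apply Lemma \ref{lem:heat} to $\mu=\rho_\Sigma$ and $\pi=\rho^*_\Sigma$ at time $2t$. Let $\id+v=\nabla\varphi$ be the Brenier map from $\rho_\Sigma$ to the resulting density $\nu$. The convex function $\varphi$ is finite everywhere, because $\rho_\Sigma>0$. Put $Q=\int\|v\|_A^2\rho_\Sigma$. Lemma \ref{lem:heat} and \eqref{eq:tangent} give
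\begin{equation}\label{eq:two}
\int\|v\|^2\rho_\Sigma\,dy\le tD,\qquad
-\int\Big\langle\nabla\log\frac{\rho_\Sigma}{\rho^*_\Sigma},v\Big\rangle\rho_\Sigma\,dy\ge D+\frac Q4 .
\end{equation}
The map is optimal for the Euclidean cost, so $Q$ may be much larger than $D$. The argument is insensitive to this, because $Q$ also appears in the slope. This is what removes the condition number of $A$.

\emph{Step 4: the value of the model.} Let $e=g_\Sigma-\nabla\log(\rho_\Sigma/\rho^*_\Sigma)$. Lemma \ref{lem:error} with $B=\kappa A$ and $m=M/\kappa$ gives $\int\|e\|_{A^{-1}}^2\rho_\Sigma\le2\kappa^2E/M=E/(8n)$. By Young's inequality and \eqref{eq:D},
\[
\Big|\int\langle e,v\rangle\rho_\Sigma\,dy\Big|\le\frac Q8+2\int\|e\|^2_{A^{-1}}\rho_\Sigma\,dy\le\frac Q8+\frac D2 .
\]
Set $P=D/2+Q/8$. Then \eqref{eq:two} yields
\[
-\int\langle g_\Sigma,v\rangle\rho_\Sigma\,dy\ge P,\qquad
\int\|v\|^2_{\Sigma^{-1}+\kappa A}\,\rho_\Sigma\,dy\le D+(M+\kappa)Q\le136\,n\kappa^2P .
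\]
Finally, Lemma \ref{lem:transfer} with $c=1/(136n\kappa^2)$ gives
\[
\delta(\rho)\ge2cP-cP\ge\frac{cD}2\ge\frac{E}{544\,\kappa^2n^2}.\tag*{$\square$}
\]

\begin{remark}\label{rem:hsi}
Suppose that $\rho^*=\cN(0,I)$ and that $\rho$ has Stein discrepancy $S$. Then $|\int L\Phi\,\rho|\le S(\int\|\nabla^2\Phi\|_F^2\rho)^{1/2}$, so $\delta(\rho)\le S^2$. The HSI inequality of \citet{LNP} states that $E\le\frac12S^2\log(1+\FI/S^2)$; see \citet{CWT} for other targets. From its proof we borrow the use of a semigroup to split the entropy into scales, and the Gaussian integration by parts in Lemma \ref{lem:transfer}. The HSI inequality does not imply Theorem \ref{thm:dec}. Its test functions need not lie in $\cC$, and $S$ can be infinite while $\delta$ is always finite.
\end{remark}

\section{Particle implementations of Wasserstein Newton's method}\label{sec:par}

We describe two updates for a particle $X_k$ with law $\rho_k$, and state the one-step estimate for each. All auxiliary random variables are drawn independently.

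\subsection{Constrained direction with hybrid update}

\begin{algorithm}[ht]
\caption{Constrained Wasserstein Newton's method}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $X_0\sim\rho_0$, step sizes $s$ and $\eta$, tolerance $\theta\epsilon$.
\FOR{$k=0,1,2,\dots$}
\STATE Minimize $J_{\rho_k}$ over $\cC$ to the accuracy \eqref{eq:inexact}, and call the result $\Phi_k$.
\STATE Move the particle by \eqref{eq:hybrid}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever the unconstrained Newton's potential of \citet{WL} lies in $\cC$, it is a valid choice of $\Phi_k$. On $\cC$, the quadratic model controls the true change of the objective.

\begin{proposition}\label{prop:descent}
Let Assumption \ref{as:1} hold, and let $s=1/(4\kappa)$ and $0\le\eta\le1/(4\kappa\beta)$. If $E(\rho_k)<\infty$ and $\Phi_k\in\cC$, then the update \eqref{eq:hybrid} satisfies
\[
E(\rho_{k+1})\le E(\rho_k)+\frac1{8\kappa}J_{\rho_k}(\Phi_k)+3\beta d\eta .
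\]
\end{proposition}

\subsection{Localized affine models}

To obtain a closed-form direction, \citet[Section 5.2]{WL} restrict $\Phi$ to a finite-dimensional space. With linear or quadratic potentials, every iterate is an affine image of $\rho_0$, so the target is in general out of reach. We remove this obstruction by applying the model to the conditional densities $\rho^y$. Here convexity of $f$ is not needed.

\begin{assumption}\label{as:2}
$f\in C^2(\R^d)$, $-B\preceq\nabla^2f\preceq B$ for a known matrix $B\succ0$, and $\rho^*$ satisfies $\LSI(B/\kappa)$ for some $\kappa\ge1$.
\end{assumption}

Assumption \ref{as:1} implies these inequalities with $B=\kappa A$. Take $\Sigma=tB^{-1}$ with $t<1$. The conditional target $(\rho^*)^y$ has potential $f(x)+\frac1{2t}\|x-y\|_B^2$, up to a constant. For this target and the density $\rho^y$, the model \eqref{eq:J} at $\Phi(x)=\langle b,x\rangle$ equals $b^TH(t,y)b+2\langle g(t,y),b\rangle$, where
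\begin{equation}\label{eq:local}
g(t,y)=g_{tB^{-1}}(y),\qquad H(t,y)=\Ex[\nabla^2f(X)\mid Y=y]+t^{-1}B .
\end{equation}
The Newton's direction is thus $-H^{-1}g$. Both $g$ and $H$ are conditional expectations of computable quantities. They solve least-squares regression problems, as in denoising score matching \citep{Vin}.

\begin{algorithm}[ht]
\caption{Wasserstein Newton's method with localized affine models}\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE $X_0\sim\rho_0$, matrix $B$, noise level $\eta$, tolerance $\zeta\ge0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw $\tau\in[\eta^2,1/5]$ with $\log\tau$ uniform. Set $Y=X_k+\sqrt\tau B^{-1/2}\xi$, where $\xi\sim\cN(0,I)$.
\STATE With $g,H$ given by \eqref{eq:local} for $\rho_k$, find a measurable function $V_k$ such that
\[
\Ex\Big[\tau^{-1}\big\|V_k(\tau,Y)+H(\tau,Y)^{-1}g(\tau,Y)\big\|_B^2\Big]\le\zeta .
\]
\STATE Set $X_{k+1}=X_k+V_k(\tau,Y)+\sqrt\eta B^{-1/2}Z_k$, where $Z_k\sim\cN(0,I)$.
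\ENDFOR
\end{algorithmic}
\end{algorithm}

Given $Y$, the move $X\mapsto X+V(Y)$ is a translation. This yields a descent estimate with no smoothness or monotonicity condition on $V$.

\begin{proposition}\label{prop:shear}
Suppose that $-B\preceq\nabla^2f\preceq B$ and $E(\rho)<\infty$. Let $X\sim\rho$ and $Y=X+\Sigma^{1/2}\xi$. For any $V\in L^2(\rho_\Sigma;\R^d)$, the law $\rho'$ of $X+V(Y)$ satisfies
\[
E(\rho')\le E(\rho)+\int\Big(\langle g_\Sigma,V\rangle+\frac12\|V\|^2_{\Sigma^{-1}+B}\Big)\rho_\Sigma\,dy .
\]
\end{proposition}

\begin{remark}
Conditioning on a Gaussian observation is the mechanism of stochastic localization \citep{Eld} and of the proximal sampler. Velocities evaluated at perturbed particles appear in \citet{ZCZ}. Algorithm \ref{alg:2} does not sample from $(\rho^*)^y$, and its Newton's direction vanishes at $\rho^*$ for every value of $\tau$.
\end{remark}

\section{Convergence analysis of Wasserstein Newton's method}\label{sec:conv}

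In both algorithms, the only purpose of the noise $Z_k$ is to bound the Fisher information.

\begin{lemma}\label{lem:noise}
Suppose that $-bI\preceq\nabla^2f\preceq bI$ and that $\rho^*$ satisfies $\LSI(aI)$. If $E(\mu)<\infty$ and $\rho=\mu_{\sigma I}$, then
\[
E(\rho)\le E(\mu)+\frac{bd\sigma}2,\qquad \FI(\rho)\le\frac{2d}\sigma+4bd+\frac{8b^2}aE(\rho).
\]
\end{lemma}

\subsection{Convergence analysis of the constrained method}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $E_k=E(\rho_k)$. We have $\eta\le1/(4\kappa\beta)$ and $3\beta d\eta=\theta\epsilon/8$. Proposition \ref{prop:descent} and \eqref{eq:inexact} therefore give, for all $k\ge0$,
\begin{equation}\label{eq:rec}
E_{k+1}\le E_k-\frac{\delta(\rho_k)}{16\kappa}+\frac{\theta\epsilon}4 .
\end{equation}

Suppose that $k\ge1$ and $E_k\ge\epsilon/2$. Lemma \ref{lem:noise} with $\sigma=2\eta$ gives $\FI(\rho_k)\le2d/\eta+8\beta^2E_k/\alpha$. Put $R=d\beta/(\alpha\epsilon)\ge1$. Since $\kappa\le\beta/\alpha$,
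\[
\frac{6\FI(\rho_k)}{\alpha E_k}\le\frac{576\,\beta d^2}{\theta\alpha\epsilon^2}+\frac{48\beta^2}{\alpha^2}
\le(5.76\cdot10^6N^2+48)R^4\le2^{23}R^4N^2\le2^N .
\]
The last step uses $2^{23}R^4\le2^{N/2}$ and $N^2\le2^{N/2}$. So Theorem \ref{thm:dec} applies with $n=N$, and it gives $\delta(\rho_k)/(16\kappa)\ge E_k/(8704\kappa^3N^2)\ge\theta E_k$. By \eqref{eq:rec}, $E_{k+1}\le(1-\theta/2)E_k$.

If instead $E_k<\epsilon/2$, then \eqref{eq:rec} gives $E_{k+1}\le\epsilon$. It also gives $E_1\le E_0+\epsilon$. By induction,
\[
E_k\le\max\big\{(1-\theta/2)^{k-1}(E_0+\epsilon),\ \epsilon\big\}\qquad(k\ge1),
\]
which is the assertion.
\end{proof}

\begin{remark}
The Langevin part runs for a total time of order $\frac{\epsilon}{\beta d}\log(2+E_0/\epsilon)$, whereas the relaxation time of the Langevin dynamics can be $1/\alpha$. The progress is thus due to the Newton's direction. If $\rho_0=\cN(x^*,I/\beta)$, where $x^*$ minimizes $f$, then $\rho_0/\rho^*\le(\beta/\alpha)^{d/2}$, so $E_0\le\frac d2\log(\beta/\alpha)$.
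\end{remark}

\subsection{Convergence analysis of localized affine models}

\begin{theorem}\label{thm:affine}
Let Assumption \ref{as:2} hold, let $E(\rho_0)<\infty$ and $0<\eta\le1/(11\kappa)$, and set $\ell=\log\frac1{5\eta^2}$. Then the iterates of Algorithm \ref{alg:2} satisfy, for all $k\ge1$,
\[
E(\rho_k)\le\exp\Big(-\frac{k-1}{70\kappa\ell}\Big)E(\rho_0)+140\,\kappa\ell\,(d\eta+\zeta).
\]
\end{theorem}

For $\epsilon\in(0,1]$, the last term is at most $\epsilon/2$ if $\eta=c(\epsilon/(\kappa d))^2$, with $c$ a small universal constant, and $\zeta\le\epsilon/(560\kappa\ell)$. Then $\ell=O(\log(2\kappa d/\epsilon))$, which gives the iteration count stated in the introduction. In the proof, the role of Theorem \ref{thm:dec} is played by a multiscale logarithmic Sobolev inequality.

\begin{proposition}\label{prop:multi}
Under Assumption \ref{as:2}, every $\rho$ with $E(\rho)<\infty$ satisfies
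\[
E(\rho)\le7\kappa\int_0^{1/5}G(t)\,dt,\qquad\text{where}\quad G(t)=\int\|g(t,y)\|_{B^{-1}}^2\,\rho_{tB^{-1}}(y)\,dy .
\]
\end{proposition}

An exact Newton's step at scale $t$ lowers $E$ by at least $tG(t)/5$. Averaging over $\log t$ recovers this integral, apart from the smallest scales, which are controlled by Lemma \ref{lem:noise}. The details are in Appendix \ref{app:conv}.

\section{Analytical examples}\label{sec:ex}

All examples are in dimension one. The first shows why the constraint is imposed.

\begin{proposition}[The unconstrained step is unstable]\label{prop:unstable}
Let $\rho^*=\cN(0,1)$. For each $r\in(0,1)$ there is a smooth positive density $\rho\le(1+r)\rho^*$ whose unconstrained Newton's direction $u=\Phi'$ satisfies
\[
\int(u(x)+x)^2\rho\,dx\le2r^2 .
\]
Hence, as $r\to0$, we have $E(\rho)\to0$ and $W_2(\rho,\rho^*)\to0$, while $(\id+su)_\#\rho\to\cN(0,(1-s)^2)$ in $W_2$ for each fixed $s$.
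\end{proposition}

The second shows that at least one logarithm is needed in Theorem \ref{thm:dec}. It also explains why our rates are linear: no one-step superlinear estimate holds on a KL neighborhood of the target.

\begin{proposition}[A logarithm is necessary]\label{prop:log}
Let $\rho^*=\cN(0,1)$ and $\rho=(1-m)\rho^*+m\,\cN(0,m^4)$. As $m\to0$,
\[
E(\rho)\asymp m\log\frac1m,\qquad \FI(\rho)\le m^{-3},\qquad\delta(\rho)\le2m .
\]
If $\Phi\in\cC$, $J_\rho(\Phi)\le0$ and $s\in[0,1]$, then $E((\id+s\Phi')_\#\rho)\ge E(\rho)-4m$.
\end{proposition}

The third shows that the dependence on $\kappa$ in Theorem \ref{thm:dec} cannot be made logarithmic.

\begin{proposition}[A power of $\kappa$ is necessary]\label{prop:kappa}
For each $\kappa\ge1$ there are $f$ with $1\le f''\le\kappa$ and a density $\rho\neq\rho^*$ such that $\FI(\rho)\le3E(\rho)<\infty$ and $E(\rho)\ge\kappa\,\delta(\rho)/3$.
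\end{proposition}

\section{Conclusion}

Restricting the quadratic model to directions that generate optimal transport maps makes Wasserstein Newton's method globally convergent for the KL divergence. Under Hessian stability, the dimension and the condition number enter the iteration count only through logarithms. A localized affine model gives a similar guarantee with a closed-form direction, also for nonconvex potentials. We have not determined the best powers of $\kappa$ and of the logarithm in Theorem \ref{thm:dec}; each lies between one and two. It also remains to treat potentials whose Hessian is only locally stable, and to bound the number of particles needed for structured targets.

\appendix

\section{Proofs in section \ref{sec:dec}}

\subsection{Proof of Lemma \ref{lem:transfer}}

We first reduce to Lipschitz $v$. The Moreau envelopes $\varphi_j(y)=\min_z\{\varphi(z)+\frac j2\|y-z\|^2\}$ are convex and have Lipschitz gradients. At each point where $\varphi$ is differentiable, $\|\nabla\varphi_j\|\le\|\nabla\varphi\|$ and $\nabla\varphi_j\to\nabla\varphi$. By dominated convergence, $\nabla\varphi_j\to\nabla\varphi$ in $L^2(\rho_\Sigma)$. Since $g_\Sigma\in L^2(\rho_\Sigma)$, the claimed lower bound is continuous under this convergence.

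So assume that $v$ is Lipschitz, and define
\[
\Psi(x)=\Ex\,\varphi(x+\Sigma^{1/2}\xi)-\tfrac12\|x\|^2 .
\]
Then $\Psi$ is smooth, its Hessian is bounded, and $\nabla^2\Psi\succeq-I$. Thus $c\Psi\in\cC$ for $c\in[0,1]$. Gaussian integration by parts gives
\[
\nabla\Psi(x)=\Ex\,v(x+\Sigma^{1/2}\xi),\qquad
\nabla^2\Psi(x)=\Ex\big[v(x+\Sigma^{1/2}\xi)\,\xi^T\big]\Sigma^{-1/2}.
\]
Because $\Sigma^{-1/2}\xi=\Sigma^{-1}(Y-X)$, we obtain
\begin{equation}\label{eq:slope}
\int L\Psi\,\rho\,dx=\Ex\big\langle v(Y),\Sigma^{-1}(Y-X)-\nabla f(X)\big\rangle=-\int\langle g_\Sigma,v\rangle\rho_\Sigma\,dy .
\end{equation}

The symmetric matrix $\nabla^2\Psi(x)$ is similar to
\[
W=\Sigma^{-1/2}\nabla^2\Psi(x)\Sigma^{1/2}=\Ex\big[\Sigma^{-1/2}v(x+\Sigma^{1/2}\xi)\,\xi^T\big].
\]
The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality, applied to each row of $W$, gives
\[
\|\nabla^2\Psi(x)\|_F^2=\tr(W^2)\le\|W\|_F^2\le\Ex\|v(x+\Sigma^{1/2}\xi)\|_{\Sigma^{-1}}^2 .
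\]
By Jensen's inequality, $\|\nabla\Psi(x)\|^2_{\nabla^2f(x)}\le\Ex\|v(x+\Sigma^{1/2}\xi)\|_{\kappa A}^2$. Therefore
\begin{equation}\label{eq:curv}
\int\Gamma_2(\Psi)\rho\,dx\le\int\|v\|^2_{\Sigma^{-1}+\kappa A}\,\rho_\Sigma\,dy .
\end{equation}
Insert \eqref{eq:slope} and \eqref{eq:curv} into $\delta(\rho)\ge-J_\rho(c\Psi)$. \qed

\subsection{Proof of Lemma \ref{lem:error}}

Use the first formula in \eqref{eq:score} for $\rho$ and the second for $\rho^*$. This gives
\[
e(y):=g_\Sigma(y)-\nabla\log\frac{\rho_\Sigma}{\rho_\Sigma^*}(y)=\int\nabla f\,\rho^y\,dx-\int\nabla f\,(\rho^*)^y\,dx .
\]
The bounds on $\nabla^2f$ imply $\|\nabla f(x)-\nabla f(x')\|_{B^{-1}}\le\|x-x'\|_B$. The potential of $(\rho^*)^y$ has Hessian $\nabla^2f+\Sigma^{-1}\succeq mB$. By \eqref{eq:T2},
\[
\|e(y)\|_{B^{-1}}^2\le\inf_{X\sim\rho^y,\ X'\sim(\rho^*)^y}\Ex\|X-X'\|_B^2\le\frac2m\KL\big(\rho^y\|(\rho^*)^y\big).
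\]
Integrate against $\rho_\Sigma$ and apply \eqref{eq:chain}. \qed

\subsection{Proof of Lemma \ref{lem:heat}}

In this proof, write $\mu_r=\mu_{rI}$ and $\pi_r=\pi_{rI}=e^{-U_r}$, with $\mu_0=\mu$ and $\pi_0=\pi$. The density $\pi$ and its first two derivatives are bounded and continuous. Hence $\nabla U_r$ and $\nabla^2U_r$ are jointly continuous on $[0,t]\times\R^d$. By \eqref{eq:smoothhess}, $0\preceq\nabla^2U_r\preceq bI$. So the equation
\[
\partial_rS_r=\tfrac12\nabla U_r(S_r),\qquad S_0=\id,
\]
defines a flow of $C^1$ diffeomorphisms. The heat equation for $\pi_r$ is the continuity equation with velocity $\frac12\nabla U_r$. This velocity is Lipschitz, so uniqueness gives $(S_r)_\#\pi=\pi_r$. Since $U_r$ is convex, $\|S_r(x)-S_r(x')\|$ is nondecreasing in $r$. Thus $T_r=S_r^{-1}$ is $1$-Lipschitz, and it satisfies $\partial_rT_r=-\frac12(\nabla T_r)\nabla U_r$.

Let $\nu_r=(T_r)_\#\mu_r$ and $\nu=\nu_t$. The KL divergence is invariant under diffeomorphisms, so $\KL(\nu\|\pi)=\KL(\mu_t\|\pi_t)$. This is the first claim.

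For $\chi\in C_c^\infty(\R^d)$ and $r>0$, the heat equation for $\mu_r$ gives
\[
\frac d{dr}\int\chi\,\nu_r=\frac d{dr}\int\chi(T_r)\,\mu_r=\int\big\langle\nabla\chi(T_r),(\nabla T_r)w_r\big\rangle\mu_r,\qquad w_r=-\frac12\nabla\log\frac{\mu_r}{\pi_r}.
\]
So the weakly continuous curve $\nu_r$ solves the continuity equation with velocity $((\nabla T_r)w_r)\circ S_r$. The squared $L^2(\nu_r)$ norm of this velocity is at most $\frac14\FI(\mu_r\|\pi_r)$. The distance $W_2(\nu_0,\nu_t)$ is at most the time integral of that norm \citep[Theorem 8.3.1]{AGS}. By the Cauchy-Schwarz inequality and \eqref{eq:debruijn},
\[
W_2(\mu,\nu)^2\le\frac t4\int_0^t\FI(\mu_r\|\pi_r)\,dr=\frac t2D .
\]

Finally, if $\FI(\mu\|\pi)<\infty$, then \eqref{eq:tangent} gives $D^2\le\FI(\mu\|\pi)W_2(\mu,\nu)^2\le\frac t2\FI(\mu\|\pi)D$. This proves the last claim. \qed

\section{Proofs in section \ref{sec:par}}

\subsection{Proof of Proposition \ref{prop:descent}}

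Let $\Theta=s\Phi_k-\eta f$. Then $\nabla^2\Theta\succeq-(s+\eta\beta)I\succeq-\frac12I$, so $T=\id+\nabla\Theta$ is a $C^1$ diffeomorphism of $\R^d$. By change of variables,
\[
E(T_\#\rho_k)-E(\rho_k)=\int\Big(f(x+\nabla\Theta)-f(x)-\log\det(I+\nabla^2\Theta)\Big)\rho_k\,dx .
\]
We have $-\log(1+z)\le-z+z^2$ for $z\ge-\frac12$. Assumption \ref{as:1} gives
\[
f(x+v)-f(x)\le\langle\nabla f(x),v\rangle+\frac\kappa2\|v\|_A^2\le\langle\nabla f(x),v\rangle+\frac\kappa2\|v\|^2_{\nabla^2f(x)} .
\]
The integrand is therefore at most
\[
-L\Theta+\kappa\Gamma_2(\Theta)\le\big[-sL\Phi_k+2\kappa s^2\Gamma_2(\Phi_k)\big]+\big[\eta Lf+2\kappa\eta^2\Gamma_2(f)\big].
\]
Since $2\kappa s^2=s/2$, the first bracket integrates to $\frac s2J_{\rho_k}(\Phi_k)$. Since $2\kappa\eta\le1/(2\beta)$, the second is at most
\[
\eta\big(\beta d-\|\nabla f\|^2\big)+\frac\eta{2\beta}\big(\beta^2d+\beta\|\nabla f\|^2\big)\le\frac32\beta d\eta .
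\]
By Lemma \ref{lem:noise} with $\sigma=2\eta$, adding the noise increases $E$ by at most $\beta d\eta$. \qed

\subsection{Proof of Proposition \ref{prop:shear}}

Let $P^*$ be the law of $(X^*,X^*+\Sigma^{1/2}\xi)$, where $X^*\sim\rho^*$. Let $P'$ be the law of $(X+V(Y),Y)$. Under $P'$, the second coordinate has density $\rho_\Sigma$, and the first has conditional density $\rho^y(\cdot-V(y))$. Data processing and the chain rule give
\[
E(\rho')\le\KL(P'\|P^*)=K(\Sigma)+\int\KL\big(\rho^y(\cdot-V(y))\,\|\,(\rho^*)^y\big)\rho_\Sigma(y)\,dy .
\]
Put $f^y(x)=f(x)+\frac12\|x-y\|^2_{\Sigma^{-1}}$. Then $\int\nabla f^y\,\rho^y=g_\Sigma(y)$ and $\nabla^2f^y\preceq\Sigma^{-1}+B$. Translations preserve entropy, so for almost every $y$,
\begin{align*}
\KL\big(\rho^y(\cdot-V(y))\|(\rho^*)^y\big)-\KL\big(\rho^y\|(\rho^*)^y\big)
&=\int\big(f^y(x+V(y))-f^y(x)\big)\rho^y(x)\,dx\\
&\le\langle g_\Sigma(y),V(y)\rangle+\tfrac12\|V(y)\|^2_{\Sigma^{-1}+B}.
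\end{align*}
Integrate against $\rho_\Sigma$ and apply \eqref{eq:chain}. \qed

\section{Proofs in section \ref{sec:conv}}\label{app:conv}

\subsection{Proof of Lemma \ref{lem:noise}}

Convolution does not increase $\int\mu\log\mu$, and $\Ex f(x+\sqrt\sigma\xi)\le f(x)+bd\sigma/2$. This proves the first bound.

Integration by parts gives $\int\|\nabla f\|^2\rho^*=\int\Delta f\,\rho^*\le bd$. Since $\nabla f$ is $b$-Lipschitz, \eqref{eq:T2} gives
\[
\int\|\nabla f\|^2\rho\,dx\le2bd+2b^2W_2(\rho,\rho^*)^2\le2bd+\frac{4b^2}aE(\rho).
\]
Also $\int\|\nabla\log\rho\|^2\rho\le d/\sigma$ by \eqref{eq:score}. The quantity $\FI(\rho)$ is at most twice the sum of these two integrals. \qed

\subsection{Proof of Proposition \ref{prop:multi}}

After the change of variables $x\mapsto B^{1/2}x$, we may assume that $B=I$. Let $D(t)=E(\rho)-K(tI)$. By \eqref{eq:debruijn}, $D$ is absolutely continuous, $D(0)=0$, and $D'(t)=\frac12\FI(\rho_{tI}\|\rho^*_{tI})$ almost everywhere. Lemma \ref{lem:error} with $m=1/t-1$ gives, for almost every $t\le1/5$,
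\[
D'(t)\le G(t)+\frac{2t}{1-t}D(t)\le G(t)+\frac52tD(t).
\]
By Gr\"onwall's inequality, $D(1/5)\le e^{1/20}\int_0^{1/5}G$. On the other hand, \eqref{eq:contract} with $a=1/\kappa$ gives
\[
D(1/5)\ge\frac{E(\rho)}{5\kappa+1}\ge\frac{E(\rho)}{6\kappa}.
\]
The claim follows because $6e^{1/20}<7$. \qed

\subsection{Proof of Theorem \ref{thm:affine}}

Algorithm \ref{alg:2} commutes with the change of variables $x\mapsto B^{1/2}x$, so we again take $B=I$. Write $E_k=E(\rho_k)$, and let $G_k$ be the function of Proposition \ref{prop:multi} for $\rho_k$.

Fix $t\le1/5$ and let $c=1+1/t$. The eigenvalues of $H$ lie in $[1/t-1,c]\subset[2c/3,c]$. Hence $\|H^{-1}g-g/c\|\le\|g\|/(2c)$. Writing $V_k=-H^{-1}g+w$, we obtain
\[
\langle g,V_k\rangle+\frac c2\|V_k\|^2=-\frac{\|g\|^2}{2c}+\frac c2\Big\|V_k+\frac gc\Big\|^2
\le-\frac{\|g\|^2}{4c}+c\|w\|^2\le-\frac t5\|g\|^2+\frac2t\|w\|^2 .
\]
Apply Proposition \ref{prop:shear} conditionally on $\tau=t$. The variable $\tau$ has density $1/(\ell t)$ on $[\eta^2,1/5]$, and $E$ is convex under mixtures. Together with Lemma \ref{lem:noise}, this gives
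\begin{equation}\label{eq:rec2}
E_{k+1}\le E_k-\frac1{5\ell}\int_{\eta^2}^{1/5}G_k(t)\,dt+2\zeta+\frac{d\eta}2\qquad(k\ge0).
\end{equation}

For $k\ge1$, Jensen's inequality, \eqref{eq:score} and Lemma \ref{lem:noise} give
\[
G_k(t)\le\FI(\rho_k)\le\frac{6d}\eta+8\kappa E_k .
\]
By Proposition \ref{prop:multi} and $\eta\le1/(11\kappa)$,
\[
\int_{\eta^2}^{1/5}G_k(t)\,dt\ge\frac{E_k}{7\kappa}-6d\eta-8\kappa\eta^2E_k\ge\frac{E_k}{14\kappa}-6d\eta .
\]
Since $\ell\ge1$, \eqref{eq:rec2} becomes
\[
E_{k+1}\le\Big(1-\frac1{70\kappa\ell}\Big)E_k+2(d\eta+\zeta)\qquad(k\ge1).
\]
The fixed point of this recursion is $F=140\kappa\ell(d\eta+\zeta)$, and $E_1-F\le E_0$ by \eqref{eq:rec2}. Hence $E_k-F\le(1-\frac1{70\kappa\ell})^{k-1}E_0$. \qed

\section{Proofs in section \ref{sec:ex}}

For $\rho^*=\cN(0,1)$ and $u=\Phi'$, the model is
\begin{equation}\label{eq:J1}
J_\rho(\Phi)=\int\big((u'-1)^2+(u+x)^2\big)\rho\,dx-\int(1+x^2)\rho\,dx .
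\end{equation}
The unconstrained Newton's direction is its minimizer over $u\in H^1(\rho)$.

\subsection{Proof of Proposition \ref{prop:unstable}}

Choose finitely many disjoint compact intervals of length at most $r$, with centers $c_j$, and a smooth function $0\le\chi\le1$ supported in their union, such that $\int\chi\rho^*\ge1/(1+r)$. Choose $u_0\in C_c^\infty(\R)$ equal to $x-2c_j$ on the $j$th interval. On that interval,
\[
(u_0'-1)^2+(u_0+x)^2=4(x-c_j)^2\le r^2 .
\]
Let $\rho\propto(\chi+\vartheta(1-\chi))\rho^*$ with $\vartheta\in(0,1)$. This density is smooth and positive, and $\rho\le(1+r)\rho^*$. For small $\vartheta$, the first integral in \eqref{eq:J1} is at most $2r^2$ at $u_0$, and hence also at the minimizer $u$.

The remaining claims follow from $E(\rho)\le\log(1+r)$, from \eqref{eq:T2}, and from the identity $x+su=(1-s)x+s(u+x)$. \qed

\subsection{Proof of Proposition \ref{prop:log}}

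Both $E$ and $\FI$ are convex under mixtures and vanish at $\rho^*$. Their values at $\cN(0,m^4)$ are at most $2\log(1/m)$ and $m^{-4}$. Hence $E(\rho)\le2m\log(1/m)$ and $\FI(\rho)\le m^{-3}$.

The interval $[-m^2,m^2]$ has mass $p\ge m/2$ under $\rho$ and mass $q\le m^2$ under $\rho^*$. For small $m$, data processing gives
\[
E(\rho)\ge p\log\frac pq-p\ge\frac m2\Big(\log\frac1{2m}-1\Big).
\]

The model $J_\rho$ is linear in $\rho$, and $J_{\rho^*}\ge0$ because $\int L\Phi\,\rho^*=0$. So \eqref{eq:J1} gives $\delta(\rho)\le m(1+m^4)\le2m$.

Now let $\Phi\in\cC$ with $J_\rho(\Phi)\le0$, and put $b=\int L\Phi\,\rho$. Then $0\le\int\Gamma_2(\Phi)\rho\le2b$, so $-\delta(\rho)\le J_\rho(\Phi/2)\le-b/2$. Thus $0\le b\le4m$. For $s\in[0,1]$, the map $\id+s\Phi'$ is the derivative of a convex function. By \eqref{eq:tangent}, it lowers $E$ by at most $sb\le4m$. \qed

\subsection{Proof of Proposition \ref{prop:kappa}}

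Fix $\kappa$ and let $R\to\infty$. Take $f'(0)=0$ and a continuous $f''$ with values in $[1,\kappa]$, equal to $\kappa$ on $[R,R+1]$ and to $1$ outside $[R-1,R+2]$. Let $\rho$ be the translate to $[R,R+1]$ of a fixed density on $[0,1]$ with finite Fisher information.

On the support of $\rho$ we have $f'=R+O(1)$ and $f=R^2/2+O(R)$. Hence $E(\rho)\sim R^2/2$ and $\FI(\rho)\sim R^2$. By \eqref{eq:deltabound}, $\delta(\rho)\le(1+o(1))R^2/\kappa$. Both claims hold once $R$ is large. \qed

\end{document}
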